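\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1truein]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\to}}
\newcommand{\argmin}{\mathop{\mathrm{arg\,min}}\limits}

\title{An Elementary Quasi-Likelihood Analysis of Fractional Brownian Motion with Drift under High-Frequency Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a fractional Brownian motion with drift is sampled at high frequency on $[0,1]$. Takabatake showed, for every Hurst parameter in $(0,1)$, that the quasi-Whittle estimator of the Hurst and volatility parameters is consistent, and that it is asymptotically normal if the drift is constant in time. We give a short, self-contained proof of both statements. The Fourier transform of the data is compared with that of a white noise, and the errors are estimated by summing a geometric series. No inverse or product of Toeplitz matrices appears, and the driftless case is not assumed. The proof also covers drifts of bounded variation.
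\end{abstract}

\section{Introduction}
On a complete probability space $(\Omega,\mathscr{F},P)$, let $B^{H}$ be a fractional Brownian motion (fBm) and let
\begin{equation}\label{model}
X_{t}=X_{0}+\int_{0}^{t}\mu_{s}\,\dd s+\sigma B_{t}^{H},\qquad t\in[0,1],\quad \theta=(H,\sigma)\in(0,1)\times(0,\infty).
\end{equation}
The drift $\{\mu_{t}\}_{t\in[0,1]}$ is any continuous process. It need not have moments, and it may depend on $B^{H}$ in any way. The problem is to estimate $\theta$ from $X_{0},X_{\delta_{n}},\dots,X_{n\delta_{n}}$, where $\delta_{n}:=1/n$. The noise contributes $n^{-H}$ to an increment and the drift contributes $n^{-1}$, so the two are hard to separate when $H$ is close to $1$. Nevertheless, Takabatake \cite{T22} proved that a constant drift does not change the limit law of the Whittle estimator, whatever the value of $H$.

The proof in \cite{T22} has two parts. Consistency, the reduction to the score, and the central limit theorem without drift are obtained by reference to arguments in \cite{FTW22,FT19,FT86}. The drift is then removed by comparing the Whittle matrix with the inverse covariance matrix. This second part uses Adenstedt's theory of the best linear estimator of a mean \cite{A74}, trace approximations for products of up to eight Toeplitz matrices (see \cite{T22b}), and operator norm bounds from \cite{D89,LRR12}. A gap in the original proof of those norm bounds was pointed out in \cite{CM25} and recently repaired in \cite{T26}. We know of no other proof of the theorem.

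Our purpose is to prove the whole theorem without these tools. We divide the Fourier transform of the increments by the square root of the true spectral density and write the result as
\[
\text{white noise}\ +\ \text{truncation error}\ +\ \text{drift}.
\]
When the drift is constant, the last two terms are controlled by the single function $(n|\lambda|)^{H/2}/|\lambda|$ of the frequency $\lambda$. As a result they change the relevant quadratic forms by $O_{P}(n^{H/2})$, which is negligible against $\sqrt{n}$ because $H<1$. What remains is a weighted sum of independent $\chi^{2}$ variables. Apart from the formula for the spectral density, we use only textbook facts such as Bessel's inequality, the formula for Gaussian fourth moments and Lyapunov's central limit theorem.

Several of the ideas are classical. The comparison with white noise is the Bartlett approximation. It was applied to Whittle estimation by Hannan \cite{H73}, and long-memory versions are developed in \cite{GS90,BGK07,GK13}; the closest to ours is that of Bhansali, Giraitis and Kokoszka \cite{BGK07}. Our estimate \eqref{envR} is a variant of Theorem~2 of Robinson \cite{R95}. An integrated form of it is used, together with Bessel's inequality, in the fourth-moment approach of Ben Hariz, Bui and Esstafa to centered Gaussian quadratic forms \cite[Lemmas~5.6 and 5.7]{BBE26}. The insensitivity of smoothed periodograms to small trends was studied by Heyde and Dai \cite{HD96}, and our consistency argument is Wald's \cite{W49}. The contribution here is to put the drift under the same bound as the Bartlett error and so to obtain a short proof of the full theorem.

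Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the theorem. Section~\ref{sec:proof} deduces it from one lemma on the periodogram, which is proved in Section~\ref{sec:key}.

\section{Preliminary Results}\label{sec:prelim}
\subsection{Fractional Brownian Motion}
As in \cite{T22}, the fBm is indexed by $\mathbb{R}$. It is centered, continuous and Gaussian, with $B_{0}^{H}=0$ and $E[|B_{t}^{H}-B_{s}^{H}|^{2}]=|t-s|^{2H}$. For every $n$, the sequence $\{n^{H}(B_{j/n}^{H}-B_{(j-1)/n}^{H})\}_{j\in\mathbb{Z}}$ is stationary. Its covariance at lag $k$ is $\int_{-\pi}^{\pi}e^{ik\lambda}f_{H}(\lambda)\,\dd\lambda$, where
\[
f_{H}(\lambda):=2C_{H}(1-\cos\lambda)\sum_{j\in\mathbb{Z}}|\lambda+2\pi j|^{-1-2H},\qquad C_{H}:=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi};
\]
see \cite{ST94}. Factoring out the term $j=0$ gives, for $0<|\lambda|\leq\pi$,
\begin{equation}\label{factor}
f_{H}(\lambda)=|\lambda|^{1-2H}e^{\chi(H,\lambda)},\qquad
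e^{\chi(H,\lambda)}=C_{H}\frac{2(1-\cos\lambda)}{\lambda^{2}}\Biggl(1+\sum_{j\neq0}\Bigl|\frac{\lambda}{\lambda+2\pi j}\Bigr|^{1+2H}\Biggr).
\end{equation}
The last series converges locally uniformly on $(0,1)\times[-\pi,\pi]$, also after termwise differentiation once in $\lambda$ or any number of times in $H$. Hence $\chi$, $\partial_{\lambda}\chi$ and all $\partial_{H}^{k}\chi$ are continuous on that set. Moreover, $\chi$ is even in $\lambda$.

\subsection{Notation}
The parameter space is $\Theta:=\Theta_{H}\times(0,\infty)$ with $\Theta_{H}\subset(0,1)$ compact, and the data follow \eqref{model} with $\theta=\theta_{0}=(H_{0},\sigma_{0})$. Let $m$ be the uniform probability measure on $[-\pi,\pi]$, and write $m(\psi):=\int\psi\,\dd m$. Put
\[
f_{\theta}:=\sigma^{2}f_{H},\qquad b(H):=\exp m(\log f_{H}),\qquad g_{H}:=f_{H}/b(H),
\]
so that
\begin{equation}\label{norm}
m(\log g_{H})=0\qquad\text{for all }H\in(0,1).
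\end{equation}
We write $\Delta_{j}X:=X_{j/n}-X_{(j-1)/n}$. An asterisk denotes transposition and $\law$ denotes convergence in law. Constants $C$ are deterministic and do not depend on $n$ or on the frequency.

\section{Main Result}\label{sec:main}
\subsection{Quasi-Whittle Likelihood Estimator (QWLE)}
The QWLE $\widehat{\theta}_{n}=(\widehat{H}_{n},\widehat{\sigma}_{n})$ of \cite{T22} is
\begin{equation}\label{qwle}
\widehat{H}_{n}\in\argmin_{H\in\Theta_{H}}\nu_{n}^{2}(H),\qquad
\widehat{\sigma}_{n}:=\delta_{n}^{-\widehat{H}_{n}}b(\widehat{H}_{n})^{-1/2}\sqrt{\nu_{n}^{2}(\widehat{H}_{n})},
\end{equation}
where any measurable minimizer may be taken and
\[
\nu_{n}^{2}(H):=\frac{1}{4\pi^{2}n}\int_{-\pi}^{\pi}\Bigl|\sum_{j=1}^{n}\Delta_{j}X\,e^{ij\lambda}\Bigr|^{2}\frac{\dd\lambda}{g_{H}(\lambda)}.
\]
Expanding the square gives the Toeplitz form by which $\nu_{n}^{2}(H)$ is defined in \cite{T22}.

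\subsection{Asymptotic Normality Property of QWLE}
The errors of $\widehat{H}_{n}$ and $\widehat{\sigma}_{n}$ are proportional to leading order, so a non-degenerate limit requires the non-diagonal rate matrices of \cite{BF18,FT19}. The following is the six-part assumption of \cite{T22}, written in matrix form.

\begin{assumption}\label{ass}
For each $\theta\in\Theta$, the $2\times2$ matrices $\varphi_{n}(\theta)$, $n\in\mathbb{N}$, and $\overline{\varphi}(\theta)$ are invertible, and
\[
\sqrt{n}\,\Lambda_{n}(\theta)\varphi_{n}(\theta)\to\overline{\varphi}(\theta)\quad\text{as }n\to\infty,\qquad\text{where }
\Lambda_{n}(\theta):=\begin{pmatrix}1&0\\ \sigma\log\delta_{n}&1\end{pmatrix}.
\]
\end{assumption}

\begin{theorem}[Takabatake \cite{T22}]\label{thm}
Let $\theta_{0}$ lie in the interior of $\Theta$ and let Assumption~\ref{ass} hold.
\begin{enumerate}[$(1)$]
\item For every continuous drift, $\widehat{\theta}_{n}\to\theta_{0}$ in probability.
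\item If $\mu_{t}\equiv\mu$ for a random variable $\mu$, then
\[
\varphi_{n}(\theta_{0})^{-1}(\widehat{\theta}_{n}-\theta_{0})\law\mathcal{N}\bigl(0,\mathcal{I}(\theta_{0})^{-1}\bigr).
\]
Here $\mathcal{I}(\theta):=\overline{\varphi}(\theta)^{\ast}\mathcal{F}(\theta)\overline{\varphi}(\theta)$ is positive definite, with
\[
\mathcal{F}(\theta):=\frac{1}{4\pi}\int_{-\pi}^{\pi}\bigl(\partial_{\theta}\log f_{\theta}(\lambda)\bigr)\bigl(\partial_{\theta}\log f_{\theta}(\lambda)\bigr)^{\ast}\,\dd\lambda.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\rm
The limit law for non-constant drifts was left open in \cite{T22}. Our proof gives (2) whenever the paths of the drift have bounded variation; see Remark~\ref{rem:bv}.
\end{remark}

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}
\subsection{Preliminary Lemma}
Put $f:=2\pi f_{H_{0}}$. Define the standardized Fourier transform $J_{n}$ and a positive random measure $m_{n}$ by
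\[
J_{n}(\lambda):=\frac{n^{H_{0}}}{\sigma_{0}\sqrt{f(\lambda)}}\sum_{j=1}^{n}\Delta_{j}X\,e^{ij\lambda},\qquad
m_{n}(\psi):=\frac{1}{n}\int\psi|J_{n}|^{2}\,\dd m.
\]
Fix $\gamma:=H_{0}/6$. A \emph{weight} is a real, even, measurable function $\psi$ on $[-\pi,\pi]$ such that $|\lambda|^{\gamma}\psi(\lambda)$ is bounded. The theorem follows from the fact that $m_{n}$ is close to $m$.

\begin{lemma}\label{key}
Let $\psi$ be a weight. For every continuous drift,
\begin{equation}\label{lln}
m_{n}(\psi)-m(\psi)=O_{P}\bigl(n^{-(1-H_{0})/2}\bigr).
\end{equation}
If $\mu_{t}\equiv\mu$, then
\begin{equation}\label{clt}
\sqrt{n}\,\bigl(m_{n}(\psi)-m(\psi)\bigr)\law\mathcal{N}\bigl(0,2m(\psi^{2})\bigr).
\end{equation}
\end{lemma}

We prove this in Section~\ref{sec:key}.

\subsection{Proof of Theorem~\ref{thm} (1)}
Put $\rho_{H}:=g_{H_{0}}/g_{H}$ and $Q_{n}(H):=m_{n}(\rho_{H})$. The definitions give
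\begin{equation}\label{Q}
\nu_{n}^{2}(H)=\sigma_{0}^{2}\,n^{-2H_{0}}\,b(H_{0})\,Q_{n}(H),
\end{equation}
so $\widehat{H}_{n}$ minimizes $Q_{n}$ on $\Theta_{H}$. By \eqref{factor}, $b$ is smooth and, locally uniformly in $H$,
\begin{equation}\label{rho}
|\partial_{H}^{k}\rho_{H}(\lambda)|\leq C|\lambda|^{2(H-H_{0})}\bigl(1+\bigl|\log|\lambda|\bigr|\bigr)^{k},\qquad 0\leq k\leq3.
\end{equation}
For fixed data, $|J_{n}(\lambda)|^{2}=O(|\lambda|^{2H_{0}-1})$. Hence $Q_{n}$ is finite on $(0,1)$ and may be differentiated three times under the integral sign.

\medskip\noindent\textit{Consistency of $\widehat{H}_{n}$.}
Let $H\in\Theta_{H}\setminus\{H_{0}\}$. The function $\rho_{H}$ is not a.e.\ constant, and $m(\log\rho_{H})=0$ by \eqref{norm}. Jensen's inequality therefore gives $m(\rho_{H})\in(1,\infty]$. Put
\[
N_{k}:=\{H'\in\Theta_{H}:|H'-H|<1/k\},\qquad \psi_{k}:=\min\Bigl(k,\inf_{H'\in N_{k}}\rho_{H'}\Bigr).
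\]
The $\psi_{k}$ are weights increasing a.e.\ to $\rho_{H}$, so $m(\psi_{k})>1$ for some $k$. By \eqref{lln}, in probability,
\[
\inf_{N_{k}}Q_{n}\geq m_{n}(\psi_{k})\to m(\psi_{k})>1,\qquad Q_{n}(H_{0})=m_{n}(1)\to1.
\]
Thus $P(\widehat{H}_{n}\in N_{k})\to0$. For each $\epsilon>0$, finitely many such neighborhoods cover $\{H\in\Theta_{H}:|H-H_{0}|\geq\epsilon\}$. Hence $d_{n}:=\widehat{H}_{n}-H_{0}=o_{P}(1)$.

\medskip\noindent\textit{Rate of $\widehat{H}_{n}$.}
Let $r_{n}:=n^{-1/2}$ if the drift is constant, and $r_{n}:=n^{-(1-H_{0})/2}$ otherwise. By Lemma~\ref{key}, $m_{n}(\psi)-m(\psi)=O_{P}(r_{n})$ for every weight. Put
\[
\ell:=\partial_{H}\log g_{H}\big|_{H=H_{0}},\qquad \kappa:=m(\ell^{2})^{1/2},\qquad \beta:=(\log b)'(H_{0}).
\]
Since $\ell(\lambda)+2\log|\lambda|$ is bounded, $\ell$ is a weight and $\kappa>0$. At $H=H_{0}$ we have $\partial_{H}\rho_{H}=-\ell$ and $\partial_{H}^{2}\rho_{H}=\ell^{2}-\partial_{H}^{2}\log g_{H}$. Differentiating \eqref{norm} shows that these two weights have $m$-integrals $0$ and $\kappa^{2}$. Let $N\subset\Theta_{H}$ be an open interval centered at $H_{0}$ of radius at most $\gamma/4$. By \eqref{rho} and Lemma~\ref{key},
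\begin{gather*}
Q_{n}'(H_{0})=-m_{n}(\ell)=O_{P}(r_{n}),\qquad Q_{n}''(H_{0})=\kappa^{2}+o_{P}(1),\\
\sup_{N}|Q_{n}'''|\leq Cm_{n}(|\lambda|^{-\gamma})=O_{P}(1).
\end{gather*}
With probability tending to one, $\widehat{H}_{n}\in N$, and then Taylor's formula gives
\[
0=Q_{n}'(\widehat{H}_{n})=-m_{n}(\ell)+(\kappa^{2}+o_{P}(1))d_{n}.
\]
Solving for $d_{n}$ and then expanding $Q_{n}$ itself, we get
\begin{equation}\label{expH}
d_{n}=\kappa^{-2}m_{n}(\ell)+o_{P}(r_{n})=O_{P}(r_{n}),\qquad Q_{n}(\widehat{H}_{n})=m_{n}(1)+O_{P}(r_{n}^{2}).
\end{equation}

\medskip\noindent\textit{Consistency of $\widehat{\sigma}_{n}$.}
By \eqref{qwle}, \eqref{Q} and \eqref{expH},
\begin{align}
\frac{\widehat{\sigma}_{n}}{\sigma_{0}}
&=e^{d_{n}\log n}\Biggl(\frac{b(H_{0})}{b(\widehat{H}_{n})}\,Q_{n}(\widehat{H}_{n})\Biggr)^{1/2}\nonumber\\
&=1+d_{n}\log n-\frac{\beta}{2}d_{n}+\frac{m_{n}(1)-1}{2}+O_{P}(r_{n}^{2}\log^{2}n).\label{expS}
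\end{align}
This tends to $1$ in probability because $r_{n}\log n\to0$.\qed

\subsection{Proof of Theorem~\ref{thm} (2)}
Now $r_{n}=n^{-1/2}$. Put
\[
Z_{n}:=\sqrt{n}\,\Lambda_{n}(\theta_{0})(\widehat{\theta}_{n}-\theta_{0})
=\sqrt{n}\begin{pmatrix}d_{n}\\ \widehat{\sigma}_{n}-\sigma_{0}-\sigma_{0}d_{n}\log n\end{pmatrix},\qquad
G:=\begin{pmatrix}\kappa&0\\ \beta&2/\sigma_{0}\end{pmatrix}.
\]
The weights $\ell/\kappa$ and $1$ are orthonormal in $L^{2}(m)$. Hence \eqref{expH}, \eqref{expS}, \eqref{clt} and the Cram\'er--Wold device give
\[
GZ_{n}=\sqrt{n}\begin{pmatrix}m_{n}(\ell/\kappa)\\ m_{n}(1)-1\end{pmatrix}+o_{P}(1)\law\mathcal{N}(0,2I_{2}).
\]
At $\theta_{0}$ we have $\partial_{\theta}\log f_{\theta}=(\ell+\beta,2/\sigma_{0})^{\ast}=G^{\ast}(\ell/\kappa,1)^{\ast}$. So $\mathcal{F}(\theta_{0})=\frac12G^{\ast}G$, which is positive definite, and $Z_{n}\law\mathcal{N}(0,\mathcal{F}(\theta_{0})^{-1})$. By Assumption~\ref{ass},
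\[
\varphi_{n}(\theta_{0})^{-1}(\widehat{\theta}_{n}-\theta_{0})=\bigl(\sqrt{n}\,\Lambda_{n}(\theta_{0})\varphi_{n}(\theta_{0})\bigr)^{-1}Z_{n}\law\mathcal{N}\bigl(0,\mathcal{I}(\theta_{0})^{-1}\bigr),
\]
as claimed.\qed

\section{Proof of Lemma~\ref{key}}\label{sec:key}
\subsection{Notation}
Let $D_{n}(x):=\sum_{j=1}^{n}e^{ijx}$. Summing the geometric series shows that $|D_{n}(x)|$ is at most $\min\{n,\pi/\mathrm{dist}(x,2\pi\mathbb{Z})\}$. Therefore
\begin{equation}\label{dir}
|D_{n}(x)|\leq\pi n^{1-q}\,\mathrm{dist}(x,2\pi\mathbb{Z})^{-q},\qquad 0\leq q\leq1.
\end{equation}
We also use the standard bound, for fixed $s\in[0,1)$,
\begin{equation}\label{split}
\int|\lambda|^{-s}\Bigl|\sum_{j=1}^{n}y_{j}e^{ij\lambda}\Bigr|^{2}m(\dd\lambda)\leq Cn^{s}\|y\|^{2},\qquad y\in\mathbb{R}^{n}.
\end{equation}
To see it, bound the squared sum by $n\|y\|^{2}$ where $|\lambda|\leq1/n$, and use $|\lambda|^{-s}\leq n^{s}$ and Parseval's identity elsewhere.

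Suppressing the dependence on $n$, put
\[
\zeta_{j}:=n^{H_{0}}\bigl(B_{j/n}^{H_{0}}-B_{(j-1)/n}^{H_{0}}\bigr)\quad(j\in\mathbb{Z}),\qquad
a_{j}:=\frac{n}{\sigma_{0}}\int_{(j-1)/n}^{j/n}\mu_{t}\,\dd t\quad(1\leq j\leq n).
\]
We have $E[\zeta_{j}\zeta_{k}]=\int e^{i(j-k)x}f(x)\,m(\dd x)$. Since $f>0$ a.e., the functions $e^{ijx}\sqrt{f(x)}$ span a dense subspace of the complex space $L^{2}(m)$. So $e^{ijx}\sqrt{f(x)}\mapsto\zeta_{j}$ extends to a linear isometry $U:L^{2}(m)\to L^{2}(P)$. The variables $\varepsilon_{j}:=U(e^{ijx})$ are orthonormal and jointly Gaussian with the $\zeta_{k}$, and they are real because $f$ is even. They are thus independent standard normal variables.

Now $J_{n}=W_{n}+R_{n}+V_{n}$, where
\begin{gather*}
W_{n}(\lambda):=\sum_{j=1}^{n}\varepsilon_{j}e^{ij\lambda},\qquad
R_{n}(\lambda):=\frac{1}{\sqrt{f(\lambda)}}\sum_{j=1}^{n}\zeta_{j}e^{ij\lambda}-W_{n}(\lambda),\\
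V_{n}(\lambda):=\frac{n^{H_{0}-1}}{\sqrt{f(\lambda)}}\sum_{j=1}^{n}a_{j}e^{ij\lambda}.
\end{gather*}
Note that $E|W_{n}(\lambda)|^{2}=n$. Finally, put
\[
\eta:=H_{0}/2,\qquad w_{n}(\lambda):=n^{\eta}|\lambda|^{\eta-1}.
\]

\subsection{Preliminary Lemma}
\begin{lemma}\label{env}
For all $n\in\mathbb{N}$ and $0<|\lambda|\leq\pi$,
\begin{equation}\label{envR}
E|R_{n}(\lambda)|^{2}\leq Cw_{n}(\lambda),\qquad \bigl|E\bigl[W_{n}(\lambda)\overline{R_{n}(\lambda)}\bigr]\bigr|\leq Cw_{n}(\lambda).
\end{equation}
If $\mu_{t}\equiv\mu$, then also
\begin{equation}\label{envV}
|V_{n}(\lambda)|^{2}\leq C\mu^{2}w_{n}(\lambda),\qquad \sqrt{n}\,|V_{n}(\lambda)|\leq C|\mu|\,w_{n}(\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\lambda$ and put $u(x):=f(x)/f(\lambda)$. Then
\[
W_{n}(\lambda)=U\bigl(D_{n}(\cdot+\lambda)\bigr),\qquad R_{n}(\lambda)=U\bigl(D_{n}(\cdot+\lambda)(\sqrt{u}-1)\bigr).
\]
Both $(\sqrt{u}-1)^{2}$ and $|\sqrt{u}-1|$ are at most $|u-1|$. Since $U$ is an isometry, both left-hand sides in \eqref{envR} are at most
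\begin{equation}\label{fejer}
\int|D_{n}(x+\lambda)|^{2}\,|u(x)-1|\,m(\dd x).
\end{equation}
Let $t:=|x/\lambda|$. By \eqref{factor}, $u(x)\leq Ct^{1-2H_{0}}$. Also $|\log u(x)|\leq C|\log t|$, because $\chi(H_{0},\cdot)$ is even and Lipschitz and $\bigl||x|-|\lambda|\bigr|\leq\pi|\log t|$. Hence
\[
|u-1|\leq(1+u)|\log u|\leq C(1+t^{1-2H_{0}})|\log t|.
\]
The triangle inequality on the circle gives $\mathrm{dist}(x+\lambda,2\pi\mathbb{Z})\geq\bigl||x|-|\lambda|\bigr|=|\lambda|\,|t-1|$. Applying \eqref{dir} with $q=1-\eta/2$ and changing the variable to $t$, we bound \eqref{fejer} by
\[
Cn^{\eta}|\lambda|^{\eta-1}\int_{0}^{\infty}\frac{(1+t^{1-2H_{0}})|\log t|}{|t-1|^{2-\eta}}\,\dd t.
\]
The integral converges at $0$ since $H_{0}<1$, at $1$ since $\eta>0$, and at $\infty$ since $\eta<\min(1,2H_{0})$. This proves \eqref{envR}.

If $\mu_{t}\equiv\mu$, the sum in $V_{n}$ equals $\sigma_{0}^{-1}\mu D_{n}(\lambda)$. By \eqref{factor} and \eqref{dir},
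\[
|V_{n}(\lambda)|\leq C|\mu|\,(n|\lambda|)^{H_{0}-q}\,|\lambda|^{-1/2},\qquad 0\leq q\leq1.
\]
The choices $q=3H_{0}/4$ and $q=(1+H_{0})/2$ give the two bounds in \eqref{envV}.
\end{proof}

\subsection{Proof of (\ref{lln}) and (\ref{clt})}
Fix a weight $\psi$. Since $2\gamma<\eta$,
\begin{equation}\label{intw}
\int(|\psi|+\psi^{2})\,w_{n}\,\dd m=O(n^{\eta}).
\end{equation}
Expanding $|W_{n}+R_{n}+V_{n}|^{2}$ gives
\begin{equation}\label{dec}
\Bigl|n\,m_{n}(\psi)-\int\psi|W_{n}|^{2}\,\dd m\Bigr|\leq2\mathcal{R}_{n}+2\mathcal{V}_{n},
\end{equation}
where
\[
\mathcal{R}_{n}:=\Bigl|\int\psi W_{n}\overline{R_{n}}\,\dd m\Bigr|+\int|\psi||R_{n}|^{2}\,\dd m,\qquad
\mathcal{V}_{n}:=\int|\psi|\bigl(|W_{n}||V_{n}|+|V_{n}|^{2}\bigr)\,\dd m.
\]

\medskip\noindent\textit{The white noise.}
Let $c_{k}:=\int e^{ik\lambda}\psi(\lambda)\,m(\dd\lambda)$, and let $\tau_{1},\dots,\tau_{n}$ be the eigenvalues of the real symmetric matrix $(c_{j-k})_{j,k=1}^{n}$. By the rotation invariance of $(\varepsilon_{1},\dots,\varepsilon_{n})$, the variable $\int\psi|W_{n}|^{2}\,\dd m=\sum_{j,k}c_{j-k}\varepsilon_{j}\varepsilon_{k}$ has the law of $\sum_{j}\tau_{j}\varepsilon_{j}^{2}$. We have
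\[
\sum_{j}\tau_{j}=n\,m(\psi),\qquad
\frac1n\sum_{j}\tau_{j}^{2}=\sum_{|k|<n}\Bigl(1-\frac{|k|}{n}\Bigr)c_{k}^{2}\to m(\psi^{2}),
\]
the limit being Parseval's identity. Also $\max_{j}|\tau_{j}|\leq Cn^{\gamma}=o(\sqrt{n})$ by \eqref{split}. Lyapunov's theorem now yields
\begin{equation}\label{white}
\frac{1}{\sqrt{n}}\Bigl(\int\psi|W_{n}|^{2}\,\dd m-n\,m(\psi)\Bigr)\law\mathcal{N}\bigl(0,2m(\psi^{2})\bigr).
\end{equation}

\medskip\noindent\textit{The truncation error.}
By \eqref{envR} and \eqref{intw}, both integrals in $\mathcal{R}_{n}$ have mean $O(n^{\eta})$. The second is nonnegative, so it is $O_{P}(n^{\eta})$. The first equals $\sum_{j=1}^{n}\varepsilon_{j}Y_{j}$, where the variables $Y_{j}:=\int e^{ij\lambda}\psi(\lambda)\overline{R_{n}(\lambda)}\,m(\dd\lambda)$ are real, centered and jointly Gaussian with the $\varepsilon_{k}$. The formula for Gaussian fourth moments gives
\begin{align*}
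\mathrm{Var}\Bigl[\sum_{j}\varepsilon_{j}Y_{j}\Bigr]
&=\sum_{j}E[Y_{j}^{2}]+\sum_{j,k}E[\varepsilon_{j}Y_{k}]E[\varepsilon_{k}Y_{j}]
\leq\sum_{j}E[Y_{j}^{2}]+\sum_{j,k}\bigl(E[\varepsilon_{k}Y_{j}]\bigr)^{2}\\
&\leq2\sum_{j}E[Y_{j}^{2}]\leq2\int\psi^{2}\,E|R_{n}|^{2}\,\dd m=O(n^{\eta}).
\end{align*}
The second line uses Bessel's inequality, first in $L^{2}(P)$ and then in $L^{2}(m)$. Hence $\mathcal{R}_{n}=O_{P}(n^{\eta})$.

\medskip\noindent\textit{Constant drift.}
By \eqref{envV},
\[
\mathcal{V}_{n}\leq C(|\mu|+\mu^{2})\int|\psi|\,w_{n}\Bigl(\frac{|W_{n}|}{\sqrt{n}}+1\Bigr)\dd m.
\]
The integral has mean $O(n^{\eta})$ by \eqref{intw} and $E|W_{n}(\lambda)|\leq\sqrt{n}$. The factor in front of it is finite and does not depend on $n$. So $\mathcal{V}_{n}=O_{P}(n^{\eta})$, whatever the joint law of $\mu$ and $B^{H_{0}}$. Since $\eta<1/2$, \eqref{dec} and \eqref{white} prove \eqref{clt}.

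\medskip\noindent\textit{Continuous drift.}
Let $M:=\sup_{t\in[0,1]}|\mu_{t}|<\infty$, so that $\sum_{j}a_{j}^{2}\leq CM^{2}n$. Since $\gamma\leq H_{0}$, we have $|\psi(\lambda)|/f(\lambda)\leq C|\lambda|^{H_{0}-1}$. Thus \eqref{split} with $s=1-H_{0}$ gives
\[
\int|\psi||V_{n}|^{2}\,\dd m\leq Cn^{2H_{0}-2}\cdot n^{1-H_{0}}\cdot M^{2}n=CM^{2}n^{H_{0}}.
\]
As $\int|\psi||W_{n}|^{2}\,\dd m$ has mean $n\,m(|\psi|)$, the Cauchy--Schwarz inequality yields $\mathcal{V}_{n}=O_{P}(n^{(1+H_{0})/2})$. Now \eqref{dec} and \eqref{white} prove \eqref{lln}.\qed

\begin{remark}[\textit{Drifts of Bounded Variation}]\label{rem:bv}\rm
The constancy of the drift was used only to obtain \eqref{envV}. Suppose that $t\mapsto\mu_{t}$ has a.s.\ finite total variation $K$. Summation by parts gives
\[
\sum_{j=1}^{n}a_{j}e^{ij\lambda}=a_{n}D_{n}(\lambda)-\sum_{j=1}^{n-1}(a_{j+1}-a_{j})D_{j}(\lambda),
\]
and $|a_{n}|+\sum_{j}|a_{j+1}-a_{j}|\leq(M+K)/\sigma_{0}$. The right-hand side of \eqref{dir} bounds $|D_{j}|$ for every $j\leq n$. So \eqref{envV} holds with $M+K$ in place of $|\mu|$, and \eqref{clt} and Theorem~\ref{thm}~(2) follow as before.
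\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{A74} R.~K. Adenstedt (1974). On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.} \textbf{2}, 1095--1107.

\bibitem{BBE26} S. Ben Hariz, D.-Q. Bui and Y. Esstafa (2026). Quantitative central limit theorem for an integrated periodogram via the fourth moment theorem. arXiv:2604.00642.

\bibitem{BGK07} R.~J. Bhansali, L. Giraitis and P.~S. Kokoszka (2007). Approximations and limit theory for quadratic forms of linear processes. \emph{Stochastic Process. Appl.} \textbf{117}, 71--95.

\bibitem{BF18} A. Brouste and M. Fukasawa (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Ann. Statist.} \textbf{46}, 2045--2061.

\bibitem{CM25} C.~H. Chong and F. Mies (2025). Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229.

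\bibitem{D89} R. Dahlhaus (1989). Efficient parameter estimation for self-similar processes. \emph{Ann. Statist.} \textbf{17}, 1749--1766.

\bibitem{FT86} R. Fox and M.~S. Taqqu (1986). Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. \emph{Ann. Statist.} \textbf{14}, 517--532.

\bibitem{FT19} M. Fukasawa and T. Takabatake (2019). Asymptotically efficient estimators for self-similar stationary Gaussian noises under high frequency observations. \emph{Bernoulli} \textbf{25}, 1870--1900.

\bibitem{FTW22} M. Fukasawa, T. Takabatake and R. Westphal (2022). Consistent estimation for fractional stochastic volatility model under high-frequency asymptotics. \emph{Math. Finance} \textbf{32}, 1086--1132.

\bibitem{GK13} L. Giraitis and H.~L. Koul (2013). On asymptotic distributions of weighted sums of periodograms. \emph{Bernoulli} \textbf{19}, 2389--2413.

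\bibitem{GS90} L. Giraitis and D. Surgailis (1990). A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate. \emph{Probab. Theory Related Fields} \textbf{86}, 87--104.

\bibitem{H73} E.~J. Hannan (1973). The asymptotic theory of linear time-series models. \emph{J. Appl. Probab.} \textbf{10}, 130--145.

\bibitem{HD96} C.~C. Heyde and W. Dai (1996). On the robustness to small trends of estimation based on the smoothed periodogram. \emph{J. Time Ser. Anal.} \textbf{17}, 141--150.

\bibitem{LRR12} O. Lieberman, R. Rosemarin and J. Rousseau (2012). Asymptotic theory for maximum likelihood estimation of the memory parameter in stationary Gaussian processes. \emph{Econometric Theory} \textbf{28}, 457--470. Full version: hal-00641474.

\bibitem{R95} P.~M. Robinson (1995). Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.} \textbf{23}, 1048--1072.

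\bibitem{ST94} G. Samorodnitsky and M.~S. Taqqu (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, New York.

\bibitem{T22} T. Takabatake (2022). Quasi-likelihood analysis of fractional Brownian motion with constant drift under high-frequency observations. arXiv:2206.05126.

\bibitem{T22b} T. Takabatake (2022). Note on error bound for trace approximation of products of Toeplitz matrices. arXiv:2209.01616.

\bibitem{T26} T. Takabatake (2026). On a sharp spectral norm bound for Toeplitz matrices under power-law conditions at the origin. arXiv:2612.33591.

\bibitem{W49} A. Wald (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} \textbf{20}, 595--601.
\end{thebibliography}

\end{document}
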